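# Inverse Minimum Cut Problems with Lower and Upper Bounds and No Fixed Source or Sink

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network with lower and upper bounds, the least $l_1$ change of the bounds that makes a given $s$–$t$ cut minimum equals the excess of its capacity over the minimum. This paper asks what remains of this identity when the source and the sink are not fixed. The network is assumed to have a feasible circulation. For global cuts, an exact min–max formula and a combinatorial strongly polynomial algorithm are obtained, and the change is at most twice the excess. For Steiner cuts, odd cuts and all other proper families, it is at most three times the excess. Both constants are best possible. For Steiner cuts, no constant exists if the lower bounds are frozen. Finally, every list of source–sink pairs on $N$ terminals either admits the constant 3 or has an instance with ratio at least $N/6$.

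**Keywords:** inverse optimization; global minimum cut; Steiner cut; odd cut; polymatroid intersection

## 1. Introduction

An inverse optimization problem asks for the smallest change of the data under which a prescribed solution becomes optimal; see [1,2]. For minimum $s$–$t$ cuts with modifiable capacities, strongly polynomial algorithms were given in [3–5]. Deaconu and Ciupala [6] allowed the lower bounds to change as well. Their problem, IMCUL, is solved under the $l_1$ norm by moving the bounds of the cut arcs to the values of a maximum flow. Consequently, the optimal change $D$ equals the *excess* $\Delta$, the capacity of the given cut minus the minimum capacity.

The inequality $D\ge\Delta$ is immediate, but the converse is special. It says that the budget needed to beat the best competing cut suffices to beat all competitors at once. The closest result of this kind that we know concerns arborescences. Building on [7], Frank and Horváth [8] expressed the optimal change as a sum of two cost differences, so that $D\le 2\Delta$ in that problem.

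This paper studies the relation between $D$ and $\Delta$ when the competing cuts do not share a source and a sink. The inverse problem is still a linear program, and the ellipsoid method solves it whenever the direct problem is polynomial (cf. [2]). That approach gives neither a combinatorial algorithm nor a bound on $D/\Delta$. For networks with a feasible circulation, the worst ratios turn out to be as follows.

| Competing cuts | Supremum of $D/\Delta$ | Reference |
|---|---|---|
| $s$–$t$ cuts | 1 | [6] |
| all cuts | 2 | Corollary 1, Section 5 |
| Steiner cuts; odd cuts; proper families | 3 | Theorems 3 and 6 |
| Steiner cuts, lower bounds frozen | $\infty$ | Corollary 3 |

When all cuts compete, $D$ is also determined exactly (Theorems 4 and 5). For cuts defined by a list of source–sink pairs, a dichotomy shows that properness is the right hypothesis (Theorem 7). To our knowledge these results are new, and the formula for global cuts is new even for networks without lower bounds.

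Several tools are borrowed. Proper families come from Goemans and Williamson [9]. Lemma 2 is a two-directional version of a structure theorem of Goemans and Ramakrishnan [10] (see also [11]), and its proof is included for completeness. Section 4 uses the polymatroid theorems of Edmonds [12]. The ratio appearing there, and the Newton iteration that computes it, resemble those in Cunningham's work on network strength [13].

Section 2 states the problem and recalls the tools. Section 3 treats proper families, and Section 4 treats global cuts. Section 5 contains the examples that establish sharpness. Open problems are given in Section 6.

## 2. Families of Cuts and Flows

Let $G=(V,A,c,l)$ be a directed network with $n$ nodes, $m$ arcs and bounds $0\le l\le c$. Put $w=(c,l)$ and $d=c-l$. For $Y\subseteq V$, let $\overline Y=V-Y$, and let $(Y,\overline Y)$ be the set of arcs leaving $Y$. A function on the arcs is extended to arc sets by summation. We identify a cut with its node set $Y$ and define

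$$g(Y)=c(Y,\overline Y)-l(\overline Y,Y),\qquad f[Y]=f(Y,\overline Y)-f(\overline Y,Y).$$

The *capacity* $g$ is submodular, since $g(Y)=d(Y,\overline Y)+l[Y]$ and $l[\cdot]$ is additive over nodes. If $l\le f\le c$, then

$$f[Y]\le g(Y)\quad\text{for all }Y\subseteq V. \tag{1}$$

Such an $f$ is an *$s$–$t$ flow of value $k$* if its net outflow is $k$ at $s$, $-k$ at $t$, and zero elsewhere. It is a *circulation* if all net outflows are zero. An *$s$–$t$ cut* is a set containing $s$ but not $t$. **Throughout the paper, $G$ is assumed to have a circulation.**

We recall two groups of classical results; see [14] for both.

**Theorem 1** (Hoffman; Ford and Fulkerson). *A network has a circulation if and only if $g\ge0$. In that case, if every $s$–$t$ cut has capacity at least $k\ge0$, there is an $s$–$t$ flow of value exactly $k$.*

Such a flow is a convex combination of a maximum flow and a circulation. It can be found in $O(nm)$ time [15].

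A *rank function* on a finite set $S$ is a nondecreasing submodular function $r$ with $r(\emptyset)=0$. Its *polymatroid* is $\{x\ge0: x(W)\le r(W)\text{ for all }W\subseteq S\}$.

**Theorem 2** (Edmonds [12]).

*(a) Let $b\ge0$ be defined on the nonempty subsets of $S$ and be submodular on intersecting pairs. Let $r(W)$ be the minimum of $\sum_i b(U_i)$ over all families of disjoint nonempty subsets of $S$ covering $W$. Then $r$ is a rank function, and its polymatroid is $\{x\ge0:x(U)\le b(U)\text{ for all }U\neq\emptyset\}$.*

*(b) Let $\rho_1,\rho_2$ be rank functions on $E$, and let $d\ge 0$. The maximum of $y(E)$ over the vectors $y\le d$ lying in both polymatroids equals*

$$\min_{F_1,F_2\subseteq E}\ \rho_1(F_1)+\rho_2(F_2)+d(E-F_1-F_2).$$

*For integer data, the maximum is attained by an integer vector.*

Given oracles for $\rho_1,\rho_2$, both optima in (b) can be found by combinatorial strongly polynomial algorithms [14, Chapters 45 and 47].

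Let $\mathcal F$ be a family of sets $Y$ with $\emptyset\ne Y\ne V$, and let $X\in\mathcal F$. The problem IMCUL($\mathcal F$) is

$$D=\min\{\|w-w'\|_1:\ 0\le l'\le c',\ \ g'(X)\le g'(Y)\text{ for all }Y\in\mathcal F\}, \tag{2}$$

where $g'$ is the capacity under $w'=(c',l')$. No arcs may be added. We write

$$\lambda=\min_{Y\in\mathcal F}g(Y)\ge 0,\qquad \Delta=g(X)-\lambda .$$

Every solution constructed below has a circulation. Our results therefore also hold if this is required in (2).

**Lemma 1.** *Let $\Phi$ be a linear function of the bounds whose coefficients have absolute value at most $\beta>0$. If $\Phi(w')\le0$ for every feasible solution $w'$ of (2), then $D\ge\Phi(w)/\beta$. In particular, $D\ge\Delta$.*

**Proof.** We have $\Phi(w)\le\Phi(w)-\Phi(w')\le\beta\|w-w'\|_1$. For the last claim, fix a minimum cut $Y\in\mathcal F$ and take $\Phi=g(X)-g(Y)$ and $\beta=1$. □

Let $E=(X,\overline X)\cup(\overline X,X)$. For $y\in\mathbb R^E$ with $0\le y\le d$, *tightening by $y$* means decreasing $c(a)$ by $y(a)$ on the arcs leaving $X$ and increasing $l(a)$ by $y(a)$ on the arcs entering $X$. It costs $y(E)$, and the new capacities are

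$$g_y(Y)=g(Y)-y(E_Y), \tag{3}$$

where $E_Y$ consists of the arcs that leave both $X$ and $Y$ or enter both.

For $l\le f\le c$, define the *slack* $\sigma_f$ as $c-f$ on $(X,\overline X)$ and as $f-l$ on $(\overline X,X)$. Tightening by $\sigma_f$, which is the operation used in [6], keeps $f$ within the bounds. Hence, by (1),

$$\sigma_f(E)=g(X)-f[X],\qquad g_{\sigma_f}(X)=f[X],\qquad g_{\sigma_f}(Y)\ge f[Y]\ \text{ for all }Y. \tag{4}$$

## 3. The Inverse Problem for Proper Families

Call a subset of $V$ *neutral* if it is not in $\mathcal F$. The family $\mathcal F$ is *proper* if the neutral sets are closed under complements and disjoint unions. The difference of two nested neutral sets is then neutral too. For a set $T\subseteq V$ of terminals, the following families are proper:

- the *Steiner cuts*, defined by $\emptyset\ne Y\cap T\ne T$;
- for even $|T|$, the *odd cuts*, defined by $|Y\cap T|$ being odd.

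**Lemma 2.** *If $\mathcal F$ is proper, there are $s\in X$ and $t\in\overline X$ such that every $s$–$t$ cut and every $t$–$s$ cut has capacity at least $\lambda$.*

**Proof.** Call $Y$ *small* if $g(Y)<\lambda$. Small sets are neutral. An *atom* of $Y_1,\dots,Y_r$ is a possibly empty intersection $Z_1\cap\dots\cap Z_r$ with $Z_i\in\{Y_i,\overline{Y_i}\}$. We show by induction on $r$ that all atoms of $r$ small sets are neutral. This is clear for $r\le1$.

Let $r\ge2$. By submodularity, one of $Y_1\cap Y_2$ and $Y_1\cup Y_2$ is small; call it $Z$. Let $W$ be an atom of $Y_3,\dots,Y_r$. The sets $Y_1,Y_2$ divide $W$ into the four cells of a $2\times2$ table. Apply the induction hypothesis to $Y_3,\dots,Y_r$ together with $Y_1$, with $Y_2$, and with $Z$. It shows that both rows, both columns and one cell are neutral. Taking differences, all four cells are neutral.

The atoms of the family of all small sets thus partition $V$ into neutral sets. Since $X$ is not neutral, it is not a union of atoms. So some atom contains nodes $s\in X$ and $t\notin X$, and no small set separates them. □

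The solution below tightens the cut to a mixture of two flows running in opposite directions.

**Theorem 3.** *If $\mathcal F$ is proper, then $\Delta\le D\le3\Delta$. A solution of cost at most $3\Delta$ is obtained by tightening arcs of the given cut only.*

**Proof.** By Lemma 1, only the upper bound needs proof, and we may assume $\Delta>0$. Take $s,t$ from Lemma 2. By Theorem 1, there are an $s$–$t$ flow $f^+$ and a $t$–$s$ flow $f^-$, both of value $\lambda$. Put

$$\alpha=\min\Big\{\frac12,\frac{\Delta}{\lambda+\Delta}\Big\},\qquad f=(1-\alpha)f^++\alpha f^-,\qquad y=\sigma_f . \tag{5}$$

Then $f$ is an $s$–$t$ flow of value $z=(1-2\alpha)\lambda\ge0$. By (4), $g_y(X)=z$, and the cost is

$$y(E)=\lambda+\Delta-z=\Delta+2\alpha\lambda\le3\Delta .$$

If $\alpha=1/2$, then $f$ is a circulation. In this case $g_y(Y)\ge0=g_y(X)$ for all $Y$, and we are done.

Let $\alpha=\Delta/(\lambda+\Delta)$. We claim that

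$$g(Y)\ge\lambda\quad\Longrightarrow\quad g_y(Y)\ge z . \tag{6}$$

*Case 1: $Y$ is an $s$–$t$ cut.* Then $g_y(Y)\ge f[Y]=z$ by (4).

*Case 2: $Y$ is not an $s$–$t$ cut.* Let $\sigma^\pm$ be the slacks of $f^\pm$. Since $\sigma^+(E)=\Delta$, relation (3) gives $g_{\sigma^+}(Y)\ge\lambda-\Delta$. By (4), $g_{\sigma^-}(Y)\ge f^-[Y]\ge0$. As $y=(1-\alpha)\sigma^++\alpha\sigma^-$, we obtain

$$g_y(Y)\ge(1-\alpha)(\lambda-\Delta)=\frac{\lambda(\lambda-\Delta)}{\lambda+\Delta}=z .$$

This proves (6), so $X$ is a minimum cut of $\mathcal F$ in the tightened network.

Finally, (6) applies to every $t$–$s$ cut, and every other set satisfies $g_y(Y)\ge f[Y]\ge0$. By Theorem 1, the tightened network has a circulation. □

Theorem 3 yields the following 3-approximation algorithm.

**Algorithm 1**

- Choose $s,t$ as in Lemma 2.
- Compute an $s$–$t$ flow and a $t$–$s$ flow of value $\lambda$.
- If $\Delta>0$, tighten by the vector $y$ of (5).

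Given $\lambda$, $s$ and $t$, it runs in $O(nm)$ time. For Steiner cuts, any terminals $s\in X$ and $t\notin X$ will do. In general, all pairs can be tested with $O(n^2)$ maximum flows, and $\lambda$ can be computed in polynomial time from a membership oracle for $\mathcal F$ [10].

## 4. The Inverse Global Minimum Cut Problem

In this section, $\mathcal F$ consists of all sets $Y$ with $\emptyset\ne Y\ne V$.

A *piece* is a nonempty subset of $X$ or of $\overline X$. For a piece $U$, let $E(U)$ be the set of arcs of $E$ with an end in $U$, and put

$$h(U)=\begin{cases}g(U),&U\subseteq X,\\ g(\overline U),&U\subseteq\overline X.\end{cases}$$

Thus $h(U)\ge\lambda$, and tightening by $y$ decreases $h(U)$ by $y(E(U))$. A *packing* $\mathcal P$ is a possibly empty family of pairwise disjoint pieces. Its weight is

$$H(\mathcal P)=\sum_{U\in\mathcal P}h(U)+d\Big(E-\bigcup_{U\in\mathcal P}E(U)\Big).$$

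For $0\le z\le\lambda$, consider the system

$$0\le y\le d,\qquad y(E(U))\le h(U)-z\quad\text{for every piece }U. \tag{7}$$

**Lemma 3.** *The maximum of $y(E)$ subject to (7) equals $\min_{\mathcal P}\,(H(\mathcal P)-|\mathcal P|z)$. If $c$, $l$ and $z$ are integral, it is attained by an integer vector.*

**Proof.** Adding inequalities of (7) gives $y(E)\le H(\mathcal P)-|\mathcal P|z$ for every packing.

For $S\in\{X,\overline X\}$, apply Theorem 2(a) to $b=h-z$ on the pieces in $S$, and let $r_S$ be the resulting rank function. For $F\subseteq E$, let $N_S(F)$ be the set of ends in $S$ of the arcs of $F$, and put $\rho_S(F)=r_S(N_S(F))$. This is a rank function on $E$, because $N_S$ preserves unions and $N_S(F\cap F')\subseteq N_S(F)\cap N_S(F')$.

A vector $y\le d$ in both polymatroids satisfies (7), since $\rho_S(E(U))\le h(U)-z$ for each piece $U\subseteq S$. By Theorem 2(b), there are such a vector $y$ and sets $F_1,F_2$ with

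$$y(E)=\rho_X(F_1)+\rho_{\overline X}(F_2)+d(E-F_1-F_2).$$

The two covers attaining these ranks together form a packing $\mathcal P$ that meets every arc of $F_1\cup F_2$. Hence $y(E)\ge H(\mathcal P)-|\mathcal P|z$. Integrality also follows from Theorem 2(b). □

**Lemma 4.** *If $y$ satisfies (7) and $y(E)=g(X)-z$, then $X$ is a global minimum cut after tightening by $y$, and the tightened network has a circulation.*

**Proof.** We have $g_y(X)=z$. Let $\emptyset\ne Y\ne V$. If $Y\cap X=\emptyset$ or $Y\cup X=V$, then $E_Y=\emptyset$, so $g_y(Y)=g(Y)\ge\lambda\ge z$. Otherwise $Y\cap X$ and $\overline{Y\cup X}$ are pieces. By submodularity and (7),

$$g_y(Y)\ge g_y(Y\cap X)+g_y(Y\cup X)-g_y(X)\ge z+z-z=z .$$

Since $z\ge0$, Theorem 1 gives a circulation. □

**Theorem 4.** *For the family of all cuts, $D=g(X)-z^*$, where*

$$z^*=\min\Big\{\lambda,\ \min_{|\mathcal P|\ge2}\frac{H(\mathcal P)-g(X)}{|\mathcal P|-1}\Big\}. \tag{8}$$

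*Some optimal solution only tightens arcs of the given cut.*

**Proof.** By (4), the slack of a circulation satisfies (7) with $z=0$, and its sum is $g(X)$. Lemma 3 therefore gives

$$H(\mathcal P)\ge g(X)\quad\text{for every packing }\mathcal P. \tag{9}$$

In particular, $z^*\ge0$.

Let $0\le z\le z^*$. Then $H(\mathcal P)-|\mathcal P|z\ge g(X)-z$ for every packing. This follows from (8) if $|\mathcal P|\ge2$ and from (9) otherwise. Equality holds for $\mathcal P=\{X\}$. By Lemmas 3 and 4, some tightening of cost $g(X)-z$ is feasible in (2). Thus $D\le g(X)-z^*$.

Conversely, $D\ge g(X)-\lambda$ by Lemma 1. Let $\mathcal P$ be a packing with $q\ge2$ pieces, and regard

$$\Phi=q\,g(X)-H(\mathcal P)$$

as a linear function of the bounds. At a feasible solution of (2), every $h(U)$ is at least $g(X)$ and $d\ge0$, so $\Phi\le0$. The coefficients of the two bounds of an arc $a$ are as follows.

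- If $a\in E$ meets $j\in\{1,2\}$ pieces, the bound occurring in $g(X)$ has coefficient $\pm(q-j)$, and the other has coefficient $0$.
- If $a\in E$ meets no piece, these coefficients are $\pm(q-1)$ and $\pm1$.
- If $a\notin E$, then $a$ leaves at most one of the $q$ cuts occurring in $H(\mathcal P)$ and enters at most one, because the pieces are disjoint. Both coefficients lie in $\{0,\pm1\}$.

Lemma 1 with $\beta=q-1$ now gives

$$D\ge\frac{q\,g(X)-H(\mathcal P)}{q-1}=g(X)-\frac{H(\mathcal P)-g(X)}{q-1}.$$

Hence $D\ge g(X)-z^*$. □

**Corollary 1.** *For the family of all cuts, $\Delta\le D\le2\Delta$.*

**Proof.** A packing with $q\ge2$ pieces has $H(\mathcal P)\ge q\lambda$. Its ratio in (8) is thus at least $\lambda-\Delta/(q-1)\ge\lambda-\Delta$. □

**Corollary 2.** *Consider the family of all cuts.*

*(a) If the bounds are integers and must remain integers, the optimal change is $\lceil D\rceil$.*

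*(b) If $l=0$ and only the upper bounds may change, Theorem 4 and Corollary 1 hold with $E$ replaced by $(X,\overline X)$.*

**Proof.** For (a), take $z=\lfloor z^*\rfloor$ in the proof of Theorem 4 and use the integrality in Lemma 3. For (b), the slack of the zero circulation vanishes outside $(X,\overline X)$. So (9) holds for the smaller set $E$, and all other steps are unchanged. □

The value $z^*$ and an optimal solution are computed as follows.

**Algorithm 2**

- Set $z:=\lambda$.
- Compute an optimal vector $y$ and an optimal packing $\mathcal P$ in Lemma 3.
- If $y(E)=g(X)-z$, tighten by $y$ and stop.
- Otherwise set $z:=(H(\mathcal P)-g(X))/(|\mathcal P|-1)$ and return to the second step.

**Theorem 5.** *Algorithm 2 solves the inverse global minimum cut problem with at most $n$ polymatroid intersections. It is combinatorial and strongly polynomial.*

**Proof.** If an iteration does not stop, then $H(\mathcal P)-g(X)<(|\mathcal P|-1)z$. By (9), $|\mathcal P|\ge2$, so the next value $z'$ satisfies $z^*\le z'<z$. When the algorithm stops, Lemma 4 gives a feasible solution of cost $g(X)-z\le g(X)-z^*$. It is optimal by Theorem 4.

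Let $\mathcal P$ and $\mathcal P'$ be the packings of two consecutive iterations that do not stop, with parameters $z>z'$. Then

$$H(\mathcal P')-|\mathcal P'|z\ge H(\mathcal P)-|\mathcal P|z,$$

$$H(\mathcal P')-|\mathcal P'|z'<g(X)-z'=H(\mathcal P)-|\mathcal P|z'.$$

Subtraction gives $|\mathcal P'|<|\mathcal P|$. These sizes lie between $2$ and $n$, so there are at most $n$ iterations. Every value of $z$ is an integer combination of the input bounds, with coefficients $O(n)$, divided by a positive integer smaller than $n$.

It remains to evaluate $r_S(W)$ and find a cover attaining it. Start with $x=0$ on $S$. For each $v\in W$ in turn, increase $x(v)$ by

$$\min\{h(U)-z-x(U):\ v\in U\subseteq S\}.$$

This is one minimum cut computation, since the function is a cut function for the capacities $d$ plus node weights and a constant. At the end, $x$ lies in the polymatroid of $r_S$, and every $v\in W$ lies in a tight set, that is, one with $x(U)=h(U)-z$. By submodularity, the union of two intersecting tight sets is tight. Merging gives disjoint tight sets covering $W$, of total value $x(W)\le r_S(W)$. This cover is therefore optimal. □

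## 5. Examples

All lower bounds in this section are zero, so the zero flow is a circulation.

To illustrate Algorithm 2, take a directed cycle on $q\ge3$ nodes, each joined in both directions to one further node $t$. Give every arc capacity 1, and let $X$ be the node set of the cycle. Then $g(X)=q$ and $\lambda=2$. At $z=2$, the optimal packing consists of the $q$ singletons of $X$ and has weight $2q$. The next value is $z=q/(q-1)$. It is final, because lowering the capacity of every arc into $t$ to $1/(q-1)$ makes $X$ minimum. Hence $D=q-q/(q-1)$. Unlike in [6], integer data can thus give optima with arbitrarily large denominators.

Next, take only two nodes, each joined in both directions to $t$ by arcs of capacity 1, and let $X$ consist of these two nodes. Then $g(X)=2$ and $\lambda=1$, and the two singletons give $z^*=0$. So $D=2\Delta$, and Corollary 1 is sharp.

The remaining examples use an averaging argument. Say that a set $Y$ *disputes* an arc $a$ if

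1. $a$ leaves exactly one of $X$ and $Y$, or
2. $a$ enters $X$ but does not enter $Y$.

**Lemma 5.** *Let $l=0$, and let $Y$ be a random member of $\mathcal F$ that always has capacity $\lambda$. If every arc is disputed with probability at most $\varepsilon>0$, then $D\ge\Delta/\varepsilon$. If the lower bounds are frozen, only disputes of type 1 need be counted.*

**Proof.** Let $\Phi=g(X)-\mathbb E\,g(Y)$. Then $\Phi(w)=\Delta$, and $\Phi(w')\le0$ for every feasible solution of (2). The coefficient of $c(a)$ has absolute value equal to the probability of a dispute of type 1. The coefficient of $l(a)$ is at least minus the probability of a dispute of type 2, and $l(a)$ can only increase. Thus $0\ge\Phi(w')\ge\Delta-\varepsilon\|w-w'\|_1$. □

Below, a *large* arc is one whose capacity exceeds $g(X)$. No large arc leaves $X$.

**Theorem 6.** *For every integer $p\ge2$, there is a network with a terminal set $T$ and a cut $X$ such that $\Delta=1$ and $D\ge3p/(p+1)$, both for Steiner cuts and for odd cuts.*

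**Proof.** Let $I_1=\{1,\dots,p+1\}$, $I_2=\{p+2,\dots,2p+1\}$ and $I=I_1\cup I_2$. The $2p+2$ terminals are $t$ and $a_i$ $(i\in I)$. The other nodes are $v$, $o$, $u_0$, $u_i$ $(i\in I)$ and $b_j$ $(j\in I_2)$. The arcs are:

| Arcs | Capacity |
|---|---|
| $(u_i,v)$ for $i\in I$ | $1$ |
| $(v,t)$; $(b_j,o)$ for $j\in I_2$ | $2p$ |
| $(u_0,t)$ | $2p(p-1)$ |
| $(a_i,u_j)$ for distinct $i,j\in I$ | large |
| $(a_i,u_0)$ for $i\in I_1$; $(a_i,b_j)$ for distinct $i,j\in I_2$ | large |
| $(t,b_j)$ for $j\in I_2$; $(o,a_i)$ for $i\in I$ | large |

Let $X=V-\{v,t\}$. It is an odd cut, and $g(X)=2p^2+1$.

The node $t$ can send $2p^2$ units to any $a_i$ through the nodes $b_j$ and $o$. Any $a_i$ can send $2p$ units to $t$ through $v$, and a further $2p(p-1)$ units through $u_0$. For $i\in I_2$, the latter units use the paths $a_i,b_j,o,a_1,u_0,t$ with $j\ne i$. Hence every Steiner cut, and in particular every odd cut, has capacity at least $2p^2$.

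The following odd cuts have capacity exactly $2p+2p(p-1)=2p^2$:

$$\begin{aligned}
Y_0&=V-\{t\},\\
Y_i&=\{a_i,u_0\}\cup\{u_j:j\in I-\{i\}\} &&(i\in I_1),\\
Y_i&=\{a_i\}\cup\{u_j:j\in I-\{i\}\}\cup\{b_j:j\in I_2-\{i\}\} &&(i\in I_2).
\end{aligned}$$

So $\Delta=1$ for both families. Choose one of the groups $\{0\}$, $I_1$, $I_2$ uniformly, and then an index uniformly within it. The disputed arcs are:

| Arc | Indices of the sets disputing it |
|---|---|
| $(u_i,v)$ | $0$ and $i$ |
| $(v,t)$ | $0$ |
| $(u_0,t)$ | $I_2$ |
| $(b_j,o)$ | $I_2-\{j\}$ |
| $(t,b_j)$ | $I_1$ and $j$ |

Each probability is at most $\frac13+\frac1{3p}$, and Lemma 5 completes the proof. □

Finally, we show why Theorem 3 needs flows in both directions. Let $R$ be a nonempty list of ordered pairs of distinct nodes, and let $T$ be the set of the $N$ nodes occurring in it. Let $\mathcal F_R$ consist of the sets that are $s$–$t$ cuts for some $(s,t)\in R$. A list with a single pair gives the problem of [6].

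**Theorem 7.** *If every pair of $R$ lies on a directed cycle of the digraph $(T,R)$, then $D\le3\Delta$ in every instance of IMCUL($\mathcal F_R$). Otherwise, there is an instance with $O(N)$ nodes in which $\Delta=1$ and $D\ge N/6$.*

**Proof.** In the first case, a set is neutral exactly when it splits no strong component of $(T,R)$. So $\mathcal F_R$ is proper, and Theorem 3 applies.

Otherwise, let $(s,t)\in R$ lie on no cycle, and let $T_0$ be the set of terminals from which $s$ is reachable in $(T,R)$. Some pair leaves $T_0$, and no pair enters it. Reversing all arcs and pairs and complementing all sets preserves the problem. We may therefore assume that a set $T_0$ with these two properties has $|T_0|\ge N/2$.

Let $a_1,\dots,a_p$ be the terminals that are not the second member of any pair. Let $b_1,\dots,b_q$ be the terminals in $T_0$ that are the second member of some pair. Since $p+q\ge N/2$, one of the following cases holds.

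*Case 1: $p\ge N/6$.* Join the terminals other than $a_1,\dots,a_p$ by large arcs in both directions, and let $r$ be one of them. Add nodes $u_1,\dots,u_p$, arcs $(u_i,r)$ of capacity 1, and large arcs $(a_i,u_j)$ for $i\ne j$. Put

$$X=\{a_1,\dots,a_p,u_1,\dots,u_p\},\qquad Y_i=\{a_i\}\cup\{u_j:j\ne i\}.$$

These sets belong to $\mathcal F_R$, with $g(X)=p$ and $g(Y_i)=p-1$. Every pair of $R$ admits a flow of value $p-1$, so $\Delta=1$. The set $Y_i$ disputes only $(u_i,r)$. Lemma 5 with the uniform distribution gives $D\ge p$.

*Case 2: $q\ge N/3$.* Add nodes $u,v_1,\dots,v_q$ and arcs $(u,v_j)$ of capacity 1. Add the following large arcs:

- from every node of $T_0$ to $u$;
- from $v_j$ to $b_i$, for $i\ne j$;
- from every $v_j$ to every node of $T-T_0$;
- in both directions between the nodes of $T-T_0$.

Put

$$X=T_0\cup\{u\},\qquad Y_i=V-\big(\{b_i\}\cup\{v_j:j\ne i\}\big).$$

These sets belong to $\mathcal F_R$, with $g(X)=q$ and $g(Y_i)=q-1$. Since no pair enters $T_0$, every pair admits a flow of value $q-1$, so $\Delta=1$. The arc $(u,v_i)$ is disputed only by $Y_i$, and $(v_j,b_i)$ only by $Y_i$ and $Y_j$. No other arc is disputed. Lemma 5 gives $D\ge q/2$. □

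**Corollary 3.** *If the lower bounds are frozen at zero, then for every $p\ge1$ there is a Steiner cut instance with $p+1$ terminals and $\Delta=1$ that needs a change of at least $p$.*

**Proof.** Take the network of Case 1 with terminals $a_1,\dots,a_p,r$, and add large arcs $(r,a_i)$. Every Steiner cut now has capacity at least $p-1$, and the capacities of $X$ and $Y_i$ are unchanged. The new arcs cause no disputes of type 1, so Lemma 5 applies with $\varepsilon=1/p$. □

By Theorem 3, a change of at most 3 suffices in the same network when the lower bounds may be raised.

## 6. Conclusions

In networks with a circulation, the identity $D=\Delta$ of [6] survives the removal of the fixed source and sink up to a sharp constant: 2 for global cuts and 3 for proper families. The second bound depends on the freedom to modify the lower bounds. For global cuts, the inverse problem has an exact formula and a combinatorial strongly polynomial algorithm.

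For Steiner cuts and odd cuts, Algorithm 1 is only an approximation, and an exact combinatorial algorithm remains to be found. It would also be interesting to obtain a counterpart of formula (8) for undirected graphs, where both directions of an edge must change together.
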